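\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{\bf A short proof of the bias formula for the mismeasured binary
instrumental variable model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Misclassification changes the target of the instrumental variable estimator.
Jiang and Ding show that, with non-differential errors in a binary instrument,
treatment and outcome, this target is the complier average causal effect times
a factor determined by the error rates of the treatment and outcome alone. We
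prove their theorem directly from its assumptions by one chain of conditional
expectations. The proof needs no attenuation formula, no system of equations
and no error rates for the instrument. The same device shortens the proofs of
their sharp bounds. It also gives sharp bounds in closed form when all three
variables are mismeasured, a case that they treat numerically.

\medskip\noindent
{\bf Keywords:} Complier average causal effect; Misclassification; Moment
condition; Non-differential error; Sharp bound
\end{abstract}

\section{Introduction}

An instrumental variable analysis compares the association of an instrument
with the outcome to its association with the treatment. \citet{air} give
conditions under which the ratio of the two is the average causal effect among
compliers. Their result concerns the true variables, any of which may be
recorded incorrectly.

Much of the literature considers one mismeasured variable at a time.
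\citet{frazis} study a misclassified treatment with a constant effect.
\citet{ura} derives sharp bounds with heterogeneous effects, and \citet{yanagi}
gives the factor by which such an error inflates the ratio. \citet{hernan} and
\citet{chalak} study proxies for an unobserved instrument. \citet{jd} allow
non-differential errors in all three binary variables. Their main theorem,
Theorem~\ref{thm:main} below, gives the exact bias. They prove it by inverting
the error mechanisms, deducing an attenuation formula of the type in
\citet{bross}, and applying that formula to the numerator and the denominator
of the ratio.

We give a proof that evaluates neither the numerator nor the denominator. The
outcome minus the complier effect times the treatment has the same mean in both
arms, so it still has the same mean in both arms after some arm labels are
switched at random. Rescaling the recorded treatment and outcome then gives the
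theorem. Both ingredients are old: the residual underlies the test of
\citet{ar} and the estimating equations of \citet{robins}, and the rescaling is
the prevalence correction of \citet{rogan}. Our contribution is to combine them
in place of the attenuation formula.

We then use the rescaling to obtain the sharp bounds of \citet{jd} and to
extend them to simultaneous errors. The Supplementary Material contains all
proofs; the proof of Theorem~\ref{thm:main} is the single paragraph in
\S\ref{sec:proofmain} and does not depend on the bounds. Numbered references to
\citet{jd} follow the arXiv version.

\section{Notation and assumptions for the instrumental variable model}

Let $Z$ be the instrument, and let $D_z$ and $Y_z$ be the potential treatment
and outcome under $Z=z$. All take values in $\{0,1\}$, and $0<\pr(Z=1)<1$. The
realized values are $D=D_Z$ and $Y=Y_Z$. Write $U=a,n,c,d$ when $(D_1,D_0)$
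equals $(1,1),(0,0),(1,0),(0,1)$, respectively. The model consists of
randomization, monotonicity and the exclusion restriction.

\begin{assumption}\label{asm:iv}
(a) $Z\ind(Y_1,Y_0,D_1,D_0)$; (b) $D_1\geq D_0$; (c) $E(Y_1-Y_0\mid U=u)=0$ for
$u=a,n$.
\end{assumption}

The parameter of interest is $\tau_c=E(Y_1-Y_0\mid U=c)$, where $\pr(U=c)>0$.
For a random variable $R$ and a binary $Q$, write
$\RD_{R\mid Q}=E(R\mid Q=1)-E(R\mid Q=0)$. We do not take the formula
$\tau_c=\RD_{Y\mid Z}/\RD_{D\mid Z}$ of \citet{air} as given; its short argument
is included in our proof.

\section{Non-differential measurement errors}

We observe binary measurements $(Z',D',Y')$ of $(Z,D,Y)$. The naive estimand is
\[
\tau_c'=\RD_{Y'\mid Z'}/\RD_{D'\mid Z'},
\]
which we take to be well defined: $0<\pr(Z'=1)<1$ and $\RD_{D'\mid Z'}\neq0$.

\begin{assumption}\label{asm:nd}
Given its own true value, each of $Z'$, $D'$ and $Y'$ is independent of the
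remaining four variables in $(Z,D,Y,Z',D',Y')$.
\end{assumption}

For $Q=D,Y$, express the sensitivity $\SN_Q$ and specificity $\SP_Q$ through
the rates
\[
h_Q=\pr(Q'=1\mid Q=1)=\SN_Q,\qquad \ell_Q=\pr(Q'=1\mid Q=0)=1-\SP_Q,
\]
and let $r_Q=h_Q-\ell_Q=\SN_Q+\SP_Q-1$. As in \citet{jd}, $r_D>0$ and $r_Y>0$
throughout. Define the rescaled measurement $\tilde Q=(Q'-\ell_Q)/r_Q$. Since
$E(Q'\mid Q)=\ell_Q+r_QQ$, Assumption~\ref{asm:nd} gives
\begin{equation}\label{eq:unbiased}
E(\tilde Q\mid\text{the five variables other than }Q')=Q\qquad(Q=D,Y).
\end{equation}

\begin{theorem}[Jiang and Ding]\label{thm:main}
If Assumptions~\ref{asm:iv} and~\ref{asm:nd} hold, then
$\tau_c=\tau_c'\times r_D/r_Y$.
\end{theorem}

Thus errors in $D$ inflate the estimand, errors in $Y$ shrink it, and errors in
$Z$ leave it unchanged. We prove the theorem by showing that the mean of
$\tilde Y-\tau_c\tilde D$ does not depend on $Z'$.

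The original proof rests on the product formula
$\RD_{Q'\mid Z'}=r_Q\,\RD_{Z\mid Z'}\,\RD_{Q\mid Z}$, which it obtains by
solving for the true conditional probabilities. One can shorten that step with
the familiar covariance form of attenuation. Even then one must introduce a
factor for the error in $Z$, prove that the association factorizes, and cancel
the factor at the end. Our proof has none of these steps. The error in $Z$
enters only through the fact that an average of a constant is that constant.

\section{Bounds on $\tau_c$ with non-differential measurement errors}
\label{sec:bounds}

By Theorem~\ref{thm:main}, bounding $\tau_c$ amounts to finding the rates that
the data allow. Call $(\ell_D,h_D,\ell_Y,h_Y)$, with $0\leq\ell_Q<h_Q\leq1$,
\emph{compatible} if some model with these rates satisfies
Assumptions~\ref{asm:iv} and~\ref{asm:nd} and generates the observed
distribution. Label $Z'$ so that $\RD_{D'\mid Z'}>0$, which is automatic if
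$Z'=Z$. Label the outcome so that $\tau_c'\geq0$. If $\tau_c'=0$, then
$\tau_c=0$, and the bounds on $\tau_c$ below should be read in that way.

Write $E_z(\cdot)=E(\cdot\mid Z'=z)$. Given $(\ell_D,h_D)$, define four linear
functionals of a function $G$ of $Y'$:
\begin{align*}
L_a(G)&=E_0\{(D'-\ell_D)G\}, & L_1(G)&=\RD_{(D'-\ell_D)G\mid Z'},\\
L_n(G)&=E_1\{(h_D-D')G\},    & L_0(G)&=\RD_{(D'-h_D)G\mid Z'}.
\end{align*}
All the bounds come from the following lemma.

\begin{lemma}\label{lem:compatible}
The rates are compatible if and only if
\begin{equation}\label{eq:compatible}
\ell_YL_j(1)\leq L_j(Y')\leq h_YL_j(1)\qquad(j=a,n,1,0).
\end{equation}
Compatible rates can always be realized by a model with $Z=Z'$.
\end{lemma}

Lemma~\ref{lem:compatible} applies the inequalities of \citet{balke} to the
rescaled measurements, and its sufficiency part uses the construction known
for correctly measured variables \citep{kitagawa}. Its last sentence means that
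allowing for error in $Z$ never widens the bounds.

To solve \eqref{eq:compatible}, let $M_Y(\ell_D,h_D)$ and $N_Y(\ell_D,h_D)$ be
the largest and smallest of the four ratios $\mu_j=L_j(Y')/L_j(1)$, and let
\begin{align*}
M_D&=\max_{y=0,1}\pr(D'=1\mid Y'=y,Z'=1), &
U_D&=\min\left\{1,\frac{\RD_{Y'D'\mid Z'}}{\RD_{Y'\mid Z'}}\right\},\\
N_D&=\min_{y=0,1}\pr(D'=1\mid Y'=y,Z'=0), &
V_D&=\max\left\{0,-\frac{\RD_{(1-Y')D'\mid Z'}}{\RD_{Y'\mid Z'}}\right\}.
\end{align*}
Any term with a zero denominator is omitted from a maximum or minimum.

\begin{theorem}\label{thm:rates}
If Assumptions~\ref{asm:iv} and~\ref{asm:nd} hold and $\tau_c'\geq0$, then the
compatible rates are exactly those with
\[
V_D\leq\ell_D\leq N_D,\quad M_D\leq h_D\leq U_D,\quad
\ell_Y\leq N_Y(\ell_D,h_D),\quad h_Y\geq M_Y(\ell_D,h_D).
\]
\end{theorem}

First, we let one of $D$ and $Y$ be measured correctly.

\begin{corollary}\label{cor:single}
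Under the conditions of Theorem~\ref{thm:rates}, the following bounds are
sharp, whether or not $Z$ is known to be measured correctly.

(a) If $D'=D$, then $\SN_Y\geq M_Y$, $\SP_Y\geq1-N_Y$ and
$\tau_c'\leq\tau_c\leq\tau_c'/(M_Y-N_Y)$, where $M_Y=M_Y(0,1)$ and
$N_Y=N_Y(0,1)$ are the largest and smallest of
\[
\pr(Y'=1\mid D=1,Z'=0),\quad \pr(Y'=1\mid D=0,Z'=1),\quad
\frac{\RD_{Y'D\mid Z'}}{\RD_{D\mid Z'}},\quad
-\frac{\RD_{Y'(1-D)\mid Z'}}{\RD_{D\mid Z'}}.
\]

(b) If $Y'=Y$, then $M_D\leq\SN_D\leq U_D$, $1-N_D\leq\SP_D\leq1-V_D$ and
$\tau_c'(M_D-N_D)\leq\tau_c\leq\tau_c'(U_D-V_D)$.
\end{corollary}

With $Z'=Z$, these are Theorems~2 and~3 of \citet{jd}, who note that (b) is
equivalent to a result of \citet{ura}. Their expressions for $M_D$ and $N_D$
contain further terms, which \eqref{eq:order} shows to be redundant.

Second, we let all three variables be mismeasured. \citet{jd} propose numerical
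optimization for this case, and we are not aware of an earlier closed form.

\begin{theorem}\label{thm:all}
If Assumptions~\ref{asm:iv} and~\ref{asm:nd} hold and $\tau_c'>0$, then the
sharp bounds are
\[
\tau_c'(M_D-N_D)\leq\tau_c\leq
\frac{\tau_c'(U_D-V_D)}{M_Y(V_D,U_D)-N_Y(V_D,U_D)}.
\]
\end{theorem}

The lower bound is the one for a mismeasured treatment alone. If $V_D=0$ and
$U_D=1$, the interval is the union of the two intervals in
Corollary~\ref{cor:single}.

\section{Illustrations}

\begin{example}
Consider the vitamin A trial of \citet{sommer}, as tabulated by \citet{jd}. The
counts of $(D',Y')=(1,1),(0,1),(1,0),(0,0)$ are $9663,2385,12,34$ for $Z'=1$
and $0,11514,0,74$ for $Z'=0$. The empirical distribution gives
$\tau_c'=0.00323$, $V_D=N_D=0$, $M_D=0.802$, $U_D=1$, $M_Y(0,1)=9663/9675$ and
$N_Y(0,1)=2385/2419$. Here Assumption~\ref{asm:nd} rules out false reports of
treatment. Under that assumption, and ignoring sampling error,
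Theorem~\ref{thm:all} gives $0.0026\leq\tau_c\leq0.252$.
\end{example}

\begin{example}
Let $D'=Y'=1$ when $Z'=1$, and let $D'$ and $Y'$ be independent fair coins when
$Z'=0$. Then $\tau_c'=1$, $V_D=N_D=1/2$ and $M_D=U_D=1$, so $D$ must be
mismeasured. If $Y'=Y$, then $\tau_c=1/2$. Without this restriction,
Theorem~\ref{thm:all} gives $1/2\leq\tau_c\leq1$. The upper end corresponds to
$Y=D=Z=Z'$ with $\ell_D=\ell_Y=1/2$ and $h_D=h_Y=1$.
\end{example}

\section{Discussion}

\subsection{Further comments on the proof}

The chain \eqref{eq:chain} does not require $Z'$ to be binary. For any $Z'$
satisfying Assumption~\ref{asm:nd}, it makes $\tilde Y-\tau_c\tilde D$
uncorrelated with every bounded function $g(Z')$. Hence
$\mathrm{cov}\{Y',g(Z')\}/\mathrm{cov}\{D',g(Z')\}=\tau_cr_Y/r_D$ whenever the
denominator is nonzero. The proof does require non-differential errors, and we
have not revisited the results of \citet{jd} on differential errors.

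\subsection{Further comments on the measurement error of $Z$}

Error in $Z$ changes neither the estimand nor the bounds, but it can increase
the asymptotic variance, contrary to a remark in \S8.1 of the arXiv version of
\citet{jd}. Let $Z$ and $Y_1=Y_0$ be independent fair coins, let $D=Z$, and let
$Z'$ differ from $Z$ independently with probability $1/4$. With either $Z$ or
$Z'$ as the instrument, the estimated numerator from $n$ independent units,
multiplied by $n^{1/2}$, is asymptotically standard normal. The denominator
tends to $1$ with $Z$ and to $1/2$ with $Z'$. The asymptotic variance therefore
rises from $1$ to $4$.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\LARGE\bf Supplementary Material\end{center}

We prove Theorem~\ref{thm:main} in \S\ref{sec:proofmain} and the results of
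\S\ref{sec:bounds} in \S\ref{sec:proofbounds}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

By Assumption~\ref{asm:iv}(b) and (c),
$E(Y_1-Y_0)=\tau_c\,\pr(U=c)=\tau_cE(D_1-D_0)$, so $k=E(Y_z-\tau_cD_z)$ does
not depend on $z$. Using \eqref{eq:unbiased}, then $Z'\ind(D,Y)\mid Z$, and
then Assumption~\ref{asm:iv}(a),
\begin{equation}\label{eq:chain}
E(\tilde Y-\tau_c\tilde D\mid Z,Z')=E(Y-\tau_cD\mid Z,Z')
=E(Y-\tau_cD\mid Z)=k.
\end{equation}
Thus $\tilde Y-\tau_c\tilde D$ has the same mean at both levels of $Z'$, that
is, $\RD_{Y'\mid Z'}/r_Y=\tau_c\,\RD_{D'\mid Z'}/r_D$. \qed

\section{Proofs of the bounds}\label{sec:proofbounds}

\begin{proof}[Proof of Lemma~\ref{lem:compatible}]
Let $w_1(x)=x$, $w_0(x)=1-x$ and
$p_z(d,y)=E_z\{w_d(\tilde D)w_y(\tilde Y)\}$, so that $\sum_{d,y}p_z(d,y)=1$.
The numbers
\begin{equation}\label{eq:masses}
p_0(1,y),\qquad p_1(0,y),\qquad p_1(1,y)-p_0(1,y),\qquad p_0(0,y)-p_1(0,y)
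\end{equation}
equal $L_j(G)/(r_Dr_Y)$ for $j=a,n,1,0$, where $G=Y'-\ell_Y$ if $y=1$ and
$G=h_Y-Y'$ if $y=0$. Hence \eqref{eq:compatible} says that they are
nonnegative. Each of the last two sums over $y$ to
$\pi=\RD_{D'\mid Z'}/r_D>0$.

First, suppose that the rates are compatible. Applying \eqref{eq:unbiased} to
$Y$ and then to $D$ gives
\begin{equation}\label{eq:truelaw}
p_z(d,y)=\pr(D=d,Y=y\mid Z'=z),
\end{equation}
so the first two numbers in \eqref{eq:masses} are nonnegative. Because
$Z'\ind(D,Y)\mid Z$, the law \eqref{eq:truelaw} is a mixture of the laws of
$(D_1,Y_1)$ and $(D_0,Y_0)$, with weight $E_z(Z)$ on the former. By
Assumption~\ref{asm:iv}(b) and (c), the last two numbers are therefore
$\RD_{Z\mid Z'}\,\pr(U=c,Y_1=y)$ and $\RD_{Z\mid Z'}\,\pr(U=c,Y_0=y)$. They are
nonnegative because $\pi>0$ forces $\RD_{Z\mid Z'}>0$.

Second, suppose that the numbers \eqref{eq:masses} are nonnegative. Assign
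them, in order, as the probabilities of
\[
\{U=a,\,Y_1=Y_0=y\},\quad\{U=n,\,Y_1=Y_0=y\},\quad
\{U=c,\,Y_1=y\},\quad\{U=c,\,Y_0=y\},
\]
with $Y_1$ and $Y_0$ independent among compliers. This defines a distribution,
since both complier margins have mass $\pi$ and the total mass is
$\sum_{d,y}p_1(d,y)=1$. Draw $Z=Z'$ independently with its observed
distribution; then $(D,Y)$ has law $p_z$ given $Z=z$. Misclassify $D$ and $Y$
independently at the given rates. The resulting model satisfies
Assumptions~\ref{asm:iv} and~\ref{asm:nd}, and by \eqref{eq:truelaw} it
reproduces the observed values of $E_z\{w_d(\tilde D)w_y(\tilde Y)\}$. These
four products span all functions of $(D',Y')$, so it reproduces the observed
distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Since $0\leq\ell_Y<h_Y\leq1$, condition \eqref{eq:compatible} implies
$L_j(1)\geq0$ and hence
\begin{equation}\label{eq:weak}
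0\leq L_j(Y')\leq L_j(1)\qquad(j=a,n,1,0).
\end{equation}
Given \eqref{eq:weak}, condition \eqref{eq:compatible} holds trivially when
$L_j(1)=0$ and reads $\ell_Y\leq\mu_j\leq h_Y$ otherwise. This gives the
conditions on $\ell_Y$ and $h_Y$.

It remains to solve \eqref{eq:weak}, which says that $L_j(G)\geq0$ for $G=Y'$
and $G=1-Y'$. For $j=a$ this is $\ell_D\leq N_D$, and for $j=n$ it is
$h_D\geq M_D$. For $j=1,0$ it is
\[
-\RD_{(1-Y')D'\mid Z'}\leq t\,\RD_{Y'\mid Z'}\leq\RD_{Y'D'\mid Z'}
\qquad(t=\ell_D,h_D).
\]
If $\tau_c'>0$, this is equivalent to $V_D\leq\ell_D$ and $h_D\leq U_D$. If
$\tau_c'=0$, it does not involve $t$ and holds because the true rates satisfy
it; in that case $V_D=0$ and $U_D=1$.
\end{proof}

The true rates are compatible, and $E_z(D')$ is an average of
$\pr(D'=1\mid Y'=y,Z'=z)$ over $y$. Therefore
\begin{equation}\label{eq:order}
V_D\leq N_D\leq E_0(D')<E_1(D')\leq M_D\leq U_D.
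\end{equation}
Every $(\ell_D,h_D)$ in the rectangle $\mathcal R=[V_D,N_D]\times[M_D,U_D]$
thus has $\ell_D<h_D$ and satisfies \eqref{eq:weak}. In particular, it is
compatible with $(\ell_Y,h_Y)=(0,1)$.

\begin{proof}[Proof of Corollary~\ref{cor:single}]
In (a), the true pair $(\ell_D,h_D)=(0,1)$ lies in $\mathcal R$, so the only
restrictions in Theorem~\ref{thm:rates} are $\ell_Y\leq N_Y$ and $h_Y\geq M_Y$.
In (b), $(\ell_Y,h_Y)=(0,1)$ and $(\ell_D,h_D)$ ranges over $\mathcal R$. By
Lemma~\ref{lem:compatible}, all these rates can be realized with $Z=Z'$.
Theorem~\ref{thm:main} turns the ranges of $r_Y$ and $r_D$ into those of
$\tau_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The lower bound follows from $r_D\geq M_D-N_D$ and $r_Y\leq1$, and the rates
$(N_D,M_D,0,1)$ attain it.

For the upper bound, take any compatible rates, and mark with a star the
quantities evaluated at $(V_D,U_D)$ in place of $(\ell_D,h_D)$. With
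$m=\RD_{Y'D'\mid Z'}/\RD_{D'\mid Z'}$, define the intervals
\[
I=[\mu_0,\mu_1]=[m-h_D\tau_c',\,m-\ell_D\tau_c'],\qquad J=[\ell_Y,h_Y].
\]
Theorem~\ref{thm:main} gives $\tau_c=|I|/|J|$, where $|\cdot|$ is length, and
Theorem~\ref{thm:rates} gives $I\subseteq I^*\cap J$. For $G=Y'-\ell_Y$ and
$G=h_Y-Y'$, we have $E_z(G)\geq0$ by \eqref{eq:unbiased}, so
\[
L_a^*(G)=L_a(G)+(\ell_D-V_D)E_0(G)\geq0,\qquad
L_n^*(G)=L_n(G)+(U_D-h_D)E_1(G)\geq0.
\]
Hence $\mu_a^*$ and $\mu_n^*$ lie in $J$ whenever they are defined. Every
$\mu_j^*$ then lies in $I^*\cup J$, an interval of length at most
$|I^*|+|J|-|I|$. It follows that
\[
\frac{M_Y^*-N_Y^*}{|I^*|}\leq1+\frac{|J|-|I|}{|I^*|}
\leq\frac{|J|}{|I|}=\frac1{\tau_c}.
\]
As $|I^*|=\tau_c'(U_D-V_D)$, this is the upper bound. We have
$0\leq N_Y^*<M_Y^*\leq1$ by \eqref{eq:weak} and $|I^*|>0$, so the rates
$(V_D,U_D,N_Y^*,M_Y^*)$ are compatible and attain it.

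Finally, each compatible vector of rates is joined to
$\mathcal R\times\{(0,1)\}$ by a segment of compatible vectors. The compatible
set is thus connected, and every value between the bounds is attained as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{ar}
Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single
equation in a complete system of stochastic equations.
\emph{Annals of Mathematical Statistics} 20, 46--63.

\bibitem[Angrist et al.(1996)]{air}
Angrist, J. D., G. W. Imbens, and D. B. Rubin (1996). Identification of causal
effects using instrumental variables.
\emph{Journal of the American Statistical Association} 91, 444--455.

\bibitem[Balke and Pearl(1997)]{balke}
Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with
imperfect compliance.
\emph{Journal of the American Statistical Association} 92, 1171--1176.

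\bibitem[Bross(1954)]{bross}
Bross, I. (1954). Misclassification in $2\times2$ tables.
\emph{Biometrics} 10, 478--486.

\bibitem[Chalak(2017)]{chalak}
Chalak, K. (2017). Instrumental variables methods with heterogeneity and
mismeasured instruments. \emph{Econometric Theory} 33, 69--104.

\bibitem[Frazis and Loewenstein(2003)]{frazis}
Frazis, H. and M. A. Loewenstein (2003). Estimating linear regressions with
mismeasured, possibly endogenous, binary explanatory variables.
\emph{Journal of Econometrics} 117, 151--178.

\bibitem[Hern\'an and Robins(2006)]{hernan}
Hern\'an, M. A. and J. M. Robins (2006). Instruments for causal inference: An
epidemiologist's dream? \emph{Epidemiology} 17, 360--372.

\bibitem[Jiang and Ding(2020)]{jd}
Jiang, Z. and P. Ding (2020). Measurement errors in the binary instrumental
variable model. \emph{Biometrika} 107, 238--245. arXiv:1906.02030.

\bibitem[Kitagawa(2015)]{kitagawa}
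Kitagawa, T. (2015). A test for instrument validity.
\emph{Econometrica} 83, 2043--2063.

\bibitem[Robins(1994)]{robins}
Robins, J. M. (1994). Correcting for non-compliance in randomized trials using
structural nested mean models.
\emph{Communications in Statistics, Theory and Methods} 23, 2379--2412.

\bibitem[Rogan and Gladen(1978)]{rogan}
Rogan, W. J. and B. Gladen (1978). Estimating prevalence from the results of a
screening test. \emph{American Journal of Epidemiology} 107, 71--76.

\bibitem[Sommer and Zeger(1991)]{sommer}
Sommer, A. and S. L. Zeger (1991). On estimating efficacy from clinical trials.
\emph{Statistics in Medicine} 10, 45--52.

\bibitem[Ura(2018)]{ura}
Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous
treatment. \emph{Quantitative Economics} 9, 1335--1370.

\bibitem[Yanagi(2019)]{yanagi}
Yanagi, T. (2019). Inference on local average treatment effects for
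misclassified treatment. \emph{Econometric Reviews} 38, 938--960.
arXiv:1804.03349.

\end{thebibliography}
\end{document}
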